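\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[3]
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\rE{\mathrm E}

\begin{document}

\title{Worst-Case Rates of Compound Bridge Penalization in the Integrative Analysis of Prognosis Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cancer subtypes may share some prognostic genes and differ in others. Liu et al.\ (2013) analyze them jointly using Kaplan-Meier weighted least squares and a compound bridge penalty. Their theory requires bounded numbers of subtypes and important genes, and errors that are independent of the weights. In this study, these requirements are removed. We assume subgaussian errors, well-conditioned subgaussian covariates, comparable penalty weights, independent censoring with a probability of observing the failure that is bounded away from zero, and explicit lower bounds on the sample size. For each fixed bridge exponent, a nonasymptotic error bound is derived for global minimizers. Its order cannot be improved: in an uncensored Gaussian submodel, under a stronger sample size condition and when the permitted effects are not too small, a matching lower bound holds for all tuning parameters simultaneously. This rate can exceed the minimax rate by a power of the number of subtypes. Capping the bridge and adding a linear term, with tuning that depends on the sparsity, gives the minimax rate. With bounded numbers of subtypes, important genes and SNPs per gene, and gene effects bounded away from zero, gene selection is shown to be consistent for smaller tuning parameters than previously allowed, which leads to faster convergence.
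\end{abstract}

\section{Introduction}

In a cancer profiling study, each subtype typically has few patients and many SNPs (single nucleotide polymorphisms). Because subtypes share part of their genetic basis, a joint analysis may be more accurate than separate ones. Liu et al.\ (2013) adopt an AFT (accelerated failure time) model for each subtype and link the models through a compound penalty. For each gene, the norms of its subtype-specific coefficient vectors are added, and the sum is raised to a power $\gamma\in(0,1)$. Their main results bound the model size, bound the squared error by the logarithm of the number of SNPs divided by the sample size, and give consistent gene selection.

Those results assume that the numbers of subtypes and important genes are bounded. The gain from integration is then hidden in the constants. They also assume that the errors are independent of the Kaplan-Meier weights. As shown in Section 2.2, in the usual normal error model this rules out censoring altogether.

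Related studies leave the accuracy of this estimate open. Huang et al.\ (2009) introduce the group bridge and study it with fewer covariates than subjects. Hu et al.\ (2017) give recovery bounds for such penalties in noiseless linear systems. Zhang and Zhang (2012) study global minimizers under coordinatewise concave penalties. Under the AFT model, Huang and Ma (2010) treat the ordinary bridge with a single dataset. Zhang et al.\ (2016) obtain two-level selection consistency with multiple datasets, for a local minimizer under penalties such as the composite MCP. Their conditions exclude the bridge and retain the independence of errors and weights. For uncensored data with sparsity both between and within groups, the minimax rate and its attainment by the sparse group Lasso are due to Cai et al.\ (2022) and Li et al.\ (2023), and exact support recovery is studied in Liu et al.\ (2025). We are not aware of published matching upper and lower bounds on the statistical error of the group bridge, even without censoring.

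This study provides such bounds for the compound bridge (Theorem \ref{t:bridge}). The numbers of genes, subtypes and SNPs per gene, and both sparsity levels, may all diverge. The upper bound follows from an inequality that covers every concave outer penalty (Theorem \ref{t:general}). The same inequality yields a modified penalty that is minimax rate optimal for censored data (Theorem \ref{t:minimax}), and a selection result that improves the rate of Liu et al.\ (2013) in their own asymptotic regime (Theorem \ref{t:select}).

The upper bounds require conditions (C1)--(C3) below, penalty weights of comparable size, and sufficiently large samples. The lower bounds are proved in an uncensored Gaussian submodel when the permitted effects are not too small, and the one for the bridge needs a somewhat larger sample. We focus on statistical properties and do not study how to compute a global minimizer.

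\section{Integrative Analysis with Many Subtypes}

\subsection{Data and model settings}

There are $M$ independent samples, one per subtype. Sample $m$ has $n^m$ iid subjects, and $n=\min_m n^m$. The log failure times satisfy
\[
T_i^m=\mu^m+X_i^{m\prime}\beta_0^m+\epsilon_i^m .
\]
With log censoring times $C_i^m$, the data are $Y_i^m=\min(T_i^m,C_i^m)$, $\delta_i^m=I(T_i^m\le C_i^m)$ and $X_i^m$. The covariates are divided into $J$ genes. Gene $j$ has $d_{jm}\le d$ SNPs in subtype $m$, with coefficient vector $\beta_{jm}$. We call $(j,m)$ a block and write $\beta_j=(\beta_{j1},\ldots,\beta_{jM})$. Note that $n$ and $d$ are not the totals that they denote in Liu et al.\ (2013).

Let $\|\cdot\|$ be the Euclidean norm, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ the subgaussian and subexponential norms. For a constant $K\ge1$ and every $m$, assume the following.
\begin{itemize}
\item[(C1)] $T^m$ and $C^m$ are independent and have no atoms in $\mathbb R$; the value $C^m=\infty$ is allowed. With $G^m(y)=\Pr(C^m>y)$, almost surely $\Pr(\delta^m=1\mid T^m,X^m)=G^m(T^m)\ge1/K$.
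\item[(C2)] $\rE\epsilon^m=0$, $\rE(\epsilon^mX^m)=0$ and $\|\epsilon^m\|_{\psi_2}\le K$.
\item[(C3)] For each unit vector $u$ with at most $n^m$ nonzero entries, $\|u'(X^m-\rE X^m)\|_{\psi_2}\le K$ and $\mathrm{Var}(u'X^m)\ge1/K$.
\end{itemize}

\subsection{Weighted least squares estimation}

Let $\omega_i^m$ be the mass that the Kaplan-Meier estimator of sample $m$ assigns to subject $i$. Summing the criterion of Stute (1996) over subtypes gives the loss and the associated prediction seminorm
\[
\cL(\beta)=\frac12\sum_m\min_{\mu}\sum_i\omega_i^m(Y_i^m-\mu-X_i^{m\prime}\beta^m)^2,\qquad
\|v\|_n^2=\sum_m\min_{\mu}\sum_i\omega_i^m(X_i^{m\prime}v^m-\mu)^2 .
\]
The $m$th term of the last sum is denoted $\|v^m\|_n^2$.

The weights depend on the errors. To see this, take normal errors and let covariates, errors and censoring times be mutually independent. The number of nonzero weights in a sample is $\sum_i\delta_i$. Its conditional mean given the errors is $\sum_i\pi(\epsilon_i)$, where $\pi(x)=\rE G(\mu+X'\beta_0+x)$. Independence of weights and errors would make $\pi$ constant almost everywhere. As $\pi(x)\to1$ when $x\to-\infty$, no subject could be censored.

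\subsection{Heterogeneity model}

For integers $1\le s\le J$ and $1\le r\le M$, and for $0<B\le\infty$, let $\Theta(s,r,B)$ consist of the $\beta$ with at most $s$ nonzero genes, at most $sr$ nonzero blocks, and $\sum_m\|\beta_{jm}\|\le rB$ for all $j$. Thus $r$ is the typical number of subtypes sharing an important gene, and $B$ limits the effect size. Define
\[
L=\log(eJ/s),\qquad \theta(x)=d+\log(eM/x),\qquad \phi(x)=L+x\theta(x),\qquad 1\le x\le M .
\]
Here $\phi(x)$ measures the cost of locating and estimating a gene that acts in $x$ subtypes. The function $\phi$ is increasing and concave, and $\phi(x)/x$ is decreasing.

\section{Penalized Estimation and Marker Selection}

The penalties are described in Section 3.1, and their properties are stated in Sections 3.2--3.4. All proofs are in the Appendix.

\subsection{Penalty function}

Let $|\beta|_j=\sum_m u_{jm}\|\beta_{jm}\|$, with fixed weights $u_{jm}\in[1,K]$. Consider the objective function
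\[
Q(\beta)=\cL(\beta)+\frac1n\sum_{j=1}^J\rho\big(\sqrt n\,|\beta|_j\big),
\]
where $\rho$ is continuous, concave and nondecreasing on $[0,\infty)$ with $\rho(0)=0$. This is a block version of the concave 1-norm penalties (Huang et al.\ 2012; Jiang and Huang 2015). The compound bridge is
\begin{equation}\label{bridge}
\rho(y)=\Lambda^{1-\gamma/2}y^\gamma,\qquad\text{giving the penalty}\quad \lambda_n\sum_j|\beta|_j^\gamma,\quad\lambda_n=(\Lambda/n)^{1-\gamma/2}.
\end{equation}
The gene constants $c_j$ and size factors of Liu et al.\ (2013) correspond to $u_{jm}\propto c_j^{1/\gamma}\sqrt{d_{jm}}$, with the common factor absorbed in $\lambda_n$.

Below, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $K$ and, for the bridge, on $\gamma$. In a hypothesis, $C$ is taken sufficiently large. For $t\ge1$, the basic sample size condition is
\begin{equation}\label{size}
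n\ge C\{s(d+L)+\bar t\,(d+\log J)+\bar t^{\,4}\},\qquad \bar t=t+\log M .
\end{equation}
The \emph{Gaussian submodel} has $n^m=n$, $d_{jm}=d$, $u_{jm}=1$, no censoring, and independent $X^m\sim N(0,I)$ and $\epsilon^m\sim N(0,1)$. It satisfies (C1)--(C3) with an absolute constant $K$.

\subsection{Rate of the compound bridge}

Put $\alpha=\gamma/(2-\gamma)$, $\kappa=r(nB^2)^{(1-\alpha)/2}$ and $\ell=d+\max\{0,\log(M/\kappa)\}$. Define
\begin{equation}\label{rate}
\cE=r^\alpha\log(eJ/s)+d\,r^\alpha M^{1-\alpha}+W,\qquad W=\min\big\{dM,\ \kappa\,\ell^{(1+\alpha)/2}\big\},
\end{equation}
with $W=dM$ when $B=\infty$.

\begin{thm}\label{t:bridge}
Fix $\gamma\in(0,1)$ and consider penalty \eqref{bridge}.
\begin{enumerate}
\item[(i)] Suppose that (C1)--(C3) and \eqref{size} hold, $\beta_0\in\Theta(s,r,B)$, $\Lambda\ge C\cE/r^\alpha$ and $n\ge C(sr^\alpha\Lambda+t)$. With probability at least $1-Ce^{-t}$, every global minimizer $\hat\beta$ of $Q$ has at most $C(sr^\alpha+t/\Lambda)$ nonzero genes and satisfies $\|\hat\beta-\beta_0\|^2\le C(sr^\alpha\Lambda+t)/n$. In particular, for the smallest permitted $\Lambda$,
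\[
\|\hat\beta-\beta_0\|^2\le C(s\cE+t)/n .
\]
\item[(ii)] Consider the Gaussian submodel. Fix $\eta\in(0,1)$ and let the constants also depend on $\eta$. Suppose that $s\ge2$, $rnB^2\ge\cE$, \eqref{size} holds with $t=1$, and $n\ge s\cE(d+\log J)$. There is a $\beta_0\in\Theta(s,r,B)$ such that, with probability at least $1-\eta$,
\[
\|\hat\beta-\beta_0\|^2\ge c\,s\cE/n\quad\text{for every $\Lambda>0$ and every global minimizer $\hat\beta$.}
\]
\end{enumerate}
\end{thm}

Where both parts apply, the best worst-case squared error of the compound bridge has order $s\cE/n$. Part (ii) is simultaneous in $\Lambda$, so it covers BIC, cross-validation and any other tuning rule. The condition $rnB^2\ge\cE$ says that an effect of size $B$ in $r$ subtypes is not below the error level per gene.

The three terms of \eqref{rate} reflect three demands on $\Lambda$. It must remove null genes with one large noise block. It must remove null genes whose noise is spread over all subtypes. Finally, the slope of the bridge decays, so $\Lambda$ must be large if the null blocks of strong genes are to be shrunk. A large $\Lambda$ in turn causes a squared error of order $r^\alpha\Lambda/n$ on a weak gene shared by $r$ subtypes.

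\subsection{General outer penalties}

Let $\tau(x)=\sqrt{x\phi(x)}$. For a constant $C_1$ that depends only on $K$ and is fixed in the Appendix, define
\[
V(a)=\max_{1\le x\le M}\big\{C_1\phi(x)-\rho(a+\tau(x))+\rho(a)\big\}_+,\qquad a\ge0 .
\]
This is the amount of noise that the penalty leaves uncontrolled in a gene of standardized size $a$.

\begin{thm}\label{t:general}
Suppose that (C1)--(C3) and \eqref{size} hold and $\beta_0\in\Theta(s,r,\infty)$. The following holds on an event of probability at least $1-Ce^{-t}$ that does not depend on $\rho$. If
\begin{equation}\label{R}
R\ge s\phi(r)+t+\sum_{j=1}^JV\big(\sqrt n\,|\beta_0|_j\big)\qquad\text{and}\qquad R\ge s\,\rho\big(\sqrt{rR/s}\big),
\end{equation}
then every $\hat\beta$ with $Q(\hat\beta)\le Q(\beta_0)$ satisfies $\|\hat\beta-\beta_0\|_n^2\le CR/n$. If also $n\ge CR$, then $\|\hat\beta-\beta_0\|^2\le CR/n$.
\end{thm}

No bound on the curvature of $\rho$, constraint on the parameter space, or minimum signal strength is needed. The two conditions in \eqref{R} suggest capping the bridge and keeping a positive slope:
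\begin{equation}\label{repair}
\rho(y)=C_1\big\{\phi(r)\min(y,1)^\gamma+y\sqrt{\phi(r)/r}\big\}.
\end{equation}

\begin{thm}\label{t:minimax}
\begin{enumerate}
\item[(i)] Under the conditions of Theorem \ref{t:general}, use \eqref{repair} and suppose that $n\ge C\{s\phi(r)+t\}$. With probability at least $1-Ce^{-t}$, every global minimizer satisfies
\[
\|\hat\beta-\beta_0\|^2\le \frac Cn\big\{s\log(eJ/s)+sr\log(eM/r)+srd+t\big\}=\frac Cn\{s\phi(r)+t\}.
\]
\item[(ii)] In the Gaussian submodel with $rnB^2\ge\phi(r)$, every estimator has squared error at least $cs\phi(r)/n$ with probability at least $1/7$ at some $\beta_0\in\Theta(s,r,B)$.
\end{enumerate}
\end{thm}

Part (ii) is a block version of the lower bounds in Cai et al.\ (2022) and Li et al.\ (2023). Part (i) shows that this rate is attained under censoring. The ratio $\cE/\phi(r)$ is therefore the price of the unmodified bridge. Under the conditions of Theorem \ref{t:bridge}, three cases illustrate it.
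\begin{itemize}
\item If $B=\infty$, then $\cE\asymp r^\alpha L+dM\ge c\phi(M)$. In the worst case, the bridge does no better than an optimal method that ignores sparsity across subtypes.
\item If $r=M$ and $L\ge dM$, then $\cE/\phi(r)\asymp M^\alpha$. This is $M^{1/3}$ for $\gamma=1/2$.
\item If $r=d=1$ and $\gamma=1/2$, then $\cE\ge L+M^{2/3}$, whereas $\phi(r)\asymp L+\log M$.
\end{itemize}

\subsection{Marker selection and tuning}

Let $S=\{j:\beta_{0j}\ne0\}$ be nonempty, and let $\hat\beta^o$ minimize $\cL$ over vectors supported on the genes in $S$. Write $\rho'$ for the right derivative, and put
\[
a_*=\sqrt n\min_{j\in S}|\beta_0|_j,\qquad w=\rho'(a_*/2),\qquad R_1=s\phi(M)+t+srw^2 .
\]

\begin{thm}\label{t:select}
In Theorem \ref{t:general}, let $R$ satisfy \eqref{R}, and suppose that $n\ge CR$, $a_*\ge C\sqrt{srR}$ and $\rho(\sqrt{R_1})\ge CR_1$. On the same event, every global minimizer selects exactly the genes in $S$, and $\|\hat\beta-\hat\beta^o\|\le Cw\sqrt{sM/n}$.
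\end{thm}

For comparison with Liu et al.\ (2013), let $M$, $s$ and $d$ be bounded, $\log J=o(n)$, and $\min_{j\in S}|\beta_0|_j$ be bounded away from zero. Take $\log(eJ)\ll\Lambda\ll n$ and let $t\to\infty$ slowly. For the bridge, the proof of Theorem \ref{t:bridge} gives $R=O(\Lambda)$. Also $w=O(\sqrt n\lambda_n)$ and $R_1=o(\Lambda)$, so Theorem \ref{t:select} applies. By \eqref{xi} and Lemma \ref{l:event}(c), $\|\hat\beta^o-\beta_0\|=O_p(n^{-1/2})$. Hence gene selection is consistent and
\[
\|\hat\beta-\beta_0\|^2=O_p(n^{-1}+\lambda_n^2)\qquad\text{whenever}\qquad\{\log(eJ)/n\}^{1-\gamma/2}\ll\lambda_n\ll1 .
\]
The rate theorem of Liu et al.\ (2013) needs $\lambda_n$ at least of order $\sqrt{\log J/n}$ and gives $O_p(\log J/n)$. When $J\to\infty$, the wider range above permits $o_p(\log J/n)$. If $\log J=o(n^{(1-\gamma)/(2-\gamma)})$, one can also take $\lambda_n=o(n^{-1/2})$. Then $\hat\beta$ and the unpenalized Stute estimator on $S$ differ by $o_p(n^{-1/2})$ and share any root-$n$ limit law.

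In the same regime, consider the MCP outer function $\rho(y)=\int_0^y(\sqrt\Lambda-x/\gamma_0)_+dx$ with fixed $\gamma_0>0$. For large $n$ we have $V(0)=0$, $R=O(\Lambda)$, $w=0$ and $\rho(\sqrt{R_1})\ge\sqrt{\Lambda R_1}/2$. Thus every global minimizer equals $\hat\beta^o$ with probability tending to one. In the Gaussian submodel, $\hat\beta^o$ almost surely has no zero block in the genes of $S$. Estimation and gene selection are therefore consistent, while subtype selection fails whenever an important gene has a null block. This confirms, in this regime, the conjecture in Remark 4 of Zhang et al.\ (2016, arXiv version).

\section{Discussion}

In this study, we have determined how the worst-case error of the compound bridge depends on the numbers of genes, subtypes and SNPs, on the two sparsity levels, and on the effect size. The upper bounds account for the dependence between the Kaplan-Meier weights and the errors. The loss relative to the minimax rate comes from using a single power as the outer function, and it disappears under \eqref{repair}.

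Several limitations should be noted. First, with unbounded failure times, (C1) requires a positive probability of never being censored. Second, (C3) is a population condition and is not nested with the design conditions of Liu et al.\ (2013). Third, Theorem \ref{t:bridge}(ii) asks for a sample size larger than that in part (i) by a factor of up to $d+\log J$, and we do not know whether this is necessary. Fourth, the constants are not uniform in $\gamma$, and the optimal tuning depends on the parameter class and on $K$. Finally, Theorem \ref{t:general} applies to any point whose objective value is at most that of $\beta_0$, but we do not show that a particular algorithm finds such a point.

\section*{References}
\begin{enumerate}
\item Bickel PJ, Ritov Y, Tsybakov AB. (2009) Simultaneous analysis of Lasso and Dantzig selector. Annals of Statistics. 37: 1705-1732.
\item Birg\'e L, Massart P. (2001) Gaussian model selection. Journal of the European Mathematical Society. 3: 203-268.
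\item Bitouz\'e D, Laurent B, Massart P. (1999) A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. Annales de l'I.H.P. Probabilit\'es et Statistiques. 35: 735-763.
\item Cai TT, Zhang AR, Zhou Y. (2022) Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. IEEE Transactions on Information Theory. 68: 5975-6002.
\item Chen X, Xu F, Ye Y. (2010) Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM Journal on Scientific Computing. 32: 2832-2852.
\item Gribonval R, Nielsen M. (2007) Highly sparse representations from dictionaries are unique and independent of the sparseness measure. Applied and Computational Harmonic Analysis. 22: 335-355.
\item Hu Y, Li C, Meng K, Qin J, Yang X. (2017) Group sparse optimization via $\ell_{p,q}$ regularization. Journal of Machine Learning Research. 18(30): 1-52.
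\item Huang J, Breheny P, Ma S. (2012) A selective review of group selection in high-dimensional models. Statistical Science. 27: 481-499.
\item Huang J, Ma S. (2010) Variable selection in the accelerated failure time model via the bridge method. Lifetime Data Analysis. 16: 176-195.
\item Huang J, Ma S, Xie H, Zhang CH. (2009) A group bridge approach for variable selection. Biometrika. 96: 339-355.
\item Jiang D, Huang J. (2015) Concave 1-norm group selection. Biostatistics. 16: 252-267.
\item Li Z, Zhang Y, Yin J. (2023) Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548.
\item Liu J, Huang J, Zhang Y, Lan Q, Rothman N, Zheng T, Ma S. (2013) Integrative analysis of prognosis data on multiple cancer subtypes using penalization. arXiv:1304.4851.
\item Liu S, Li Z, Zhang Y, Yin J. (2025) Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.
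\item Oliveira RI. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields. 166: 1175-1194.
\item Satten GA, Datta S. (2001) The Kaplan-Meier estimator as an inverse-probability-of-censoring weighted average. The American Statistician. 55: 207-210.
\item Stute W. (1996) Distributional convergence under random censorship when covariables are present. Scandinavian Journal of Statistics. 23: 461-471.
\item Tsybakov AB. (2009) Introduction to Nonparametric Estimation. Springer.
\item Vershynin R. (2018) High-Dimensional Probability. Cambridge University Press.
\item Zhang CH, Zhang T. (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. Statistical Science. 27: 576-593.
\item Zhang Q, Zhang S, Liu J, Huang J, Ma S. (2016) Penalized integrative analysis under the accelerated failure time model. Statistica Sinica. 26: 493-508. arXiv:1501.02458.
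\end{enumerate}

\section{Appendix}

We work on the scale $b=\sqrt n\beta_0$, $\hat b=\sqrt n\hat\beta$ and $h=\hat b-b$. Put $z=-\sqrt n\nabla\cL(\beta_0)$ and $P(v)=\sum_j\rho(|v|_j)$. Subvectors are padded with zeros when needed. Up to an additive constant,
\[
nQ(\hat\beta)=\tfrac12\|h\|_n^2-\langle z,h\rangle+P(b+h).
\]
Hence, with $\Delta(v)=P(\hat b+v)-P(\hat b)$, a global minimizer satisfies, for every $v$,
\begin{equation}\label{opt}
\langle z,v\rangle\le\tfrac12\|v\|_n^2+\|h\|_n\|v\|_n+\Delta(v)\le\|v\|_n^2+\tfrac12\|h\|_n^2+\Delta(v).
\end{equation}
By concavity, $\rho$ is subadditive and $\rho(ky)\le\max(1,k)\rho(y)$. In particular, $\Delta(v)\le P(v)$.

For a set $A$ of blocks with $k_j$ blocks in gene $j$, let $H(A)=\sum_{j:k_j\ge1}\phi(k_j)$. Write $H(v)$ for the value at the block support of $v$. As $\phi(x)/x$ decreases, $H$ is subadditive over disjoint unions. Bernstein's inequality, net arguments and norm bounds for Gaussian matrices are used as in Vershynin (2018, Chapters 2 and 4).

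\subsection{Lemmas}

The first lemma splits the Kaplan-Meier weights into a bounded part and a remainder of small total mass.

\begin{lem}\label{l:km}
Consider one sample of size $N$ satisfying (C1), and let $\bar\omega_i=\min(\omega_i,2K/N)$. Let $1\le t\le N$, and let $f$ be a fixed function with $\|f(X,T)\|_{\psi_1}\le1$. With probability at least $1-Ce^{-t}$,
\[
\text{(a)}\ \ \Big|\sum_i\bar\omega_if(X_i,T_i)-\rE f\Big|\le C\sqrt{t/N},\qquad
\text{(b)}\ \ \sum_i(\omega_i-\bar\omega_i)\le Ct/N .
\]
\end{lem}

\begin{proof}
Let $\hat G$ be the Kaplan-Meier estimator of $G$, and $\hat F$ that of the distribution function of $T$. Multiplying the two product-limit formulas gives $\{1-\hat F(y)\}\hat G(y)=\#\{i:Y_i>y\}/N$. An uncensored subject has weight $1/\{N\hat G(T_i)\}$ (Satten and Datta 2001). The inequality of Bitouz\'e et al.\ (1999), with the roles of failure and censoring exchanged, states that for an absolute constant $C$,
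\begin{equation}\label{blm}
\Pr\Big\{\sqrt N\sup_y\Pr(T>y)\,|\hat G(y)-G(y)|>x\Big\}\le2.5\,e^{-2x^2+Cx}.
\end{equation}

Set $y_0=-\infty$ and choose $y_k$ with $\Pr(T>y_k)=2^{-k}$. By (C1), $G(y_k)\ge1/K$. Let $N_k=\#\{i:Y_i>y_k\}$ and
\[
D_k=\sup_{y_k<y\le y_{k+1}}\Big|\log\frac{\hat G(y)}{\hat G(y_k)}-\log\frac{G(y)}{G(y_k)}\Big|,
\]
with $D_k=\infty$ if this is undefined. We claim that
\begin{equation}\label{shell}
\Pr\big\{D_k>C\sqrt{x2^k/N}\big\}\le Ce^{-x}\qquad\text{for }1\le x\le cN2^{-k}.
\end{equation}
By the Chernoff bound, $N_k\ge N2^{-k}/(2K)$ except with probability $e^{-x}$. Given which subjects have $Y_i>y_k$, they form an iid sample with independent failure and censoring times. Their censoring survival function is $G/G(y_k)$, and its Kaplan-Meier estimator is $\hat G/\hat G(y_k)$. On $(y_k,y_{k+1}]$, their failure and censoring survival functions are at least $1/2$ and $1/K$. Applying \eqref{blm} to this subsample proves \eqref{shell}. An atom at infinity is harmless, since censoring times beyond $y_{k+1}$ can be moved without changing $\hat G$ up to $y_{k+1}$.

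(a) For a small constant $c'$, use \eqref{shell} with $x=t2^{k/3}$ for every $k$ with $2^{2k/3}\sqrt{t/N}\le c'$. The failure probabilities sum to at most $Ce^{-t}$. For these $k$, $\sum_{l\le k}D_l\le C2^{2k/3}\sqrt{t/N}\le\log2$, so $\bar\omega_i=\omega_i$ when $T_i\le y_{k+1}$. Let $U_i$ be the survival function of $T$ evaluated at $T_i$, which is uniform on $(0,1)$. We obtain
\[
|N\bar\omega_i-\delta_i/G(T_i)|\le C\min\big\{1,\sqrt{t/N}\,U_i^{-2/3}\big\}.
\]
This also holds for the remaining subjects, for whom the left side is at most $2K$ and the minimum is at least $c'$. The variable $|f|\min\{1,\sqrt{t/N}\,U^{-2/3}\}$ has $\psi_1$ norm at most one. Its mean is at most $\sqrt{t/N}\,(\rE f^4)^{1/4}(\rE U^{-8/9})^{3/4}\le C\sqrt{t/N}$. The variable $\delta f/G(T)$ has mean $\rE f$ and $\psi_1$ norm at most $K$. Bernstein's inequality for these two variables gives (a).

(b) The claim is trivial if $t>c'N$. Otherwise let $k_*$ be the largest integer with $2^{k_*}\le c'N/t$, and use \eqref{shell} with $x=t2^{(k_*-k)/2}$ for $k\le k_*$. With probability at least $1-Ce^{-t}$,
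\[
\sum_{k\le k_*}D_k\le C\sqrt{c'}\sum_{k\le k_*}2^{-(k_*-k)/4}\le\log2 ,
\]
and also $N_{k_*+1}\le Ct$ by the Chernoff bound. Then $\omega_i=\bar\omega_i$ whenever $Y_i\le y_{k_*+1}$. The other weights sum to at most $1-\hat F(y_{k_*+1})=N_{k_*+1}/\{N\hat G(y_{k_*+1})\}\le Ct/N$.
\end{proof}

\begin{lem}\label{l:event}
Assume (C1)--(C3) and \eqref{size}, and let $g=\lfloor cn/(d+L)\rfloor$ for a small $c$. With probability at least $1-Ce^{-t}$, the following hold for all $v$.
\begin{enumerate}
\item[(a)] $\langle z,v\rangle\le C\|v\|_n\{H(v)+s+t\}^{1/2}$.
\item[(b)] $\|v_j\|_n\le C\|v_j\|$ for every gene $j$.
\item[(c)] $\|v^m\|\le C\|v^m\|_n+Cg^{-1/2}\sum_{j\notin I}\|v_{jm}\|$ for every $m$ and every set $I$ of at most $g$ genes.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\rE X^m=0$. Fix $m$ and write $N=n^m$. Let $\Omega_m$ be the event that
\[
\sum_i(\omega_i-\bar\omega_i)\le C\bar t/N,\qquad\max_i\epsilon_i^2\le C(\bar t+\log N),\qquad\sum_i\epsilon_i^2\le CN .
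\]
By Lemma \ref{l:km}(b) and (C2), all the $\Omega_m$ hold with probability at least $1-Ce^{-t}$.

For a nonempty gene set $I$, let $D=d|I|$ and $Z_i=(1,X_{iI}')'$. Let $x\ge1$ and $D+x\le cN$. Apply Lemma \ref{l:km}(a) to $(u'Z)^2$ and $\epsilon u'Z$, and the subgaussian tail bound to each $u'Z_i$, for $u$ in a $1/4$-net of the unit sphere with at most $9^{D+1}$ points. With probability at least $1-Ce^{-x}$, the eigenvalues of $\sum_i\bar\omega_iZ_iZ_i'$ lie in $[c,C]$, and
\begin{equation}\label{fixed}
\Big\|\sum_i\bar\omega_i\epsilon_iZ_i\Big\|^2\le C\frac{D+x}N,\qquad\max_i\|Z_i\|^2\le C(D+x+\log N).
\end{equation}

(a) Define $\xi_m(\emptyset)=0$ and, with $0/0=0$,
\[
\xi_m(I)=N\sup_u\frac{(\sum_i\omega_i\epsilon_iu'Z_i)^2}{\sum_i\omega_i(u'Z_i)^2}.
\]
On $\Omega_m$ and the event just described, $\bar t^{\,4}\le N$ gives
\[
\Big\|\sum_i(\omega_i-\bar\omega_i)\epsilon_iZ_i\Big\|^2\le C\frac{\bar t^{\,2}(\bar t+\log N)(D+x+\log N)}{N^2}\le C\frac{D+x}N .
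\]
As $\omega_i\ge\bar\omega_i$, it follows that $\xi_m(I)\le C(D+x)$. If instead $D+x>cN$, the same bound holds on all of $\Omega_m$, because $\xi_m(I)\le N\sum_i\omega_i\epsilon_i^2\le CN$. Thus
\begin{equation}\label{xi}
\Pr\{\xi_m(I)1_{\Omega_m}>C(d|I|+x)\}\le Ce^{-x}\qquad\text{for all $I$ and all $x\ge1$}.
\end{equation}
Integration and Jensen's inequality give $\rE\exp\{c\,\xi_m(I)1_{\Omega_m}\}\le e^{d|I|}$ for a small $c$.

We now use a weighted union bound as in Birg\'e and Massart (2001). For a block set $A$, let $I_m=\{j:(j,m)\in A\}$. By independence of the samples,
\[
\sum_A\rE\exp\Big\{c\sum_m\xi_m(I_m)1_{\Omega_m}-2H(A)\Big\}
\le\Big\{1+e^{-L}\sum_{k=1}^M\binom Mk\Big(\frac{eM}k\Big)^{-2k}\Big\}^J\le(1+e^{-L})^J\le e^s .
\]
With probability at least $1-e^{-t}$, therefore, $c\sum_m\xi_m(I_m)1_{\Omega_m}\le2H(A)+s+t$ for all $A$. Let $v$ have block support $A$, and let $\bar X^m$ be the weighted covariate mean. Since $n\le n^m$,
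\[
\langle z,v\rangle=\sqrt n\sum_m\sum_i\omega_i^m\epsilon_i^m(X_i^m-\bar X^m)'v^m\le\sum_m\xi_m(I_m)^{1/2}\|v^m\|_n .
\]
The Cauchy-Schwarz inequality gives (a).

(b) Take $I=\{j\}$ and $x=\bar t+\log J$, with a union bound over $j$ and $m$. By \eqref{fixed} and \eqref{size}, the largest eigenvalue of $\sum_i\omega_iZ_iZ_i'$ is at most $C+C\bar t(d+\bar t+\log J+\log N)/N\le C$.

(c) Take $x=\bar t+2gL$, with a union bound over $m$ and the at most $e^{2gL}$ sets of $\min(2g,J)$ genes. The seminorm defined by $\|v^m\|_*^2=\min_\mu\sum_i\bar\omega_i(X_i'v^m-\mu)^2$ then lies between $c\|v^m\|$ and $C\|v^m\|$ on vectors with at most $2g$ nonzero blocks. Following Bickel et al.\ (2009), sort the genes outside $I$ by decreasing $\|v_{jm}\|$ and divide them into consecutive sets $I^{(1)},I^{(2)},\ldots$ of size $g$. Then
\[
\sigma:=\sum_{l\ge2}\|v^m_{I^{(l)}}\|\le g^{-1/2}\sum_{j\notin I}\|v_{jm}\|,\qquad
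\|v^m\|\le C\|v^m_{I\cup I^{(1)}}\|_*+\sigma\le C\|v^m\|_*+C\sigma .
\]
Finally, $\|v^m\|_*\le\|v^m\|_n$.
\end{proof}

From now on we work on the event of Lemma \ref{l:event}. By enlarging the constant in \eqref{size}, $g/s$ can be made as large as needed. Define the nondecreasing function $\psi$ by
\[
\psi(y)=y\tau(1)\ \ \text{for }y\le\tau(1),\qquad\psi(\tau(x))=\phi(x)\ \ \text{for }1\le x\le M,\qquad\psi(y)=\phi(M)\ \ \text{for }y\ge\tau(M).
\]

\begin{lem}\label{l:noise}
There is a $C_0$ such that, for all $v^0$ and $v$ with disjoint block supports,
\[
\langle z,v^0+v\rangle\le\tfrac14\|v^0+v\|_n^2+C_0\Big\{H(v^0)+s+t+\sum_j\psi(|v|_j)\Big\}.
\]
\end{lem}

\begin{proof}
We apply Maurey's sampling argument (see Oliveira 2016) separately within each gene. For $v_j\ne0$, let $y=\sum_m\|v_{jm}\|\le|v|_j$. Let $\zeta$ equal $v_{jm}/\|v_{jm}\|$, placed in block $(j,m)$, with probability $\|v_{jm}\|/y$. Define a random vector $\tilde v_j$ with mean $v_j$ as follows.
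\begin{itemize}
\item If $y<\tau(1)$, it equals $\tau(1)\zeta$ with probability $y/\tau(1)$ and is zero otherwise.
\item If $y=\tau(x)$ with $1\le x\le M$, it is the average of $\lceil x\rceil$ independent copies of $y\zeta$.
\item If $y>\tau(M)$, it equals $v_j$.
\end{itemize}
As $\phi(\lceil x\rceil)\le2\phi(x)$, in all cases $\rE\|\tilde v_j-v_j\|^2\le\psi(y)$ and $\rE H(\tilde v_j)\le2\psi(y)$. Here expectations are over the sampling only. Sample the genes independently. By Lemma \ref{l:event}(b),
\[
\rE\|v^0+\tilde v\|_n^2=\|v^0+v\|_n^2+\sum_j\rE\|\tilde v_j-v_j\|_n^2\le\|v^0+v\|_n^2+C\sum_j\psi(|v|_j).
\]
Lemma \ref{l:event}(a) gives $\langle z,v^0+\tilde v\rangle\le\frac14\|v^0+\tilde v\|_n^2+C\{H(v^0)+H(\tilde v)+s+t\}$. Taking expectations completes the proof.
\end{proof}

\subsection{Proofs of the theorems}

Fix $C_1=2C_0$. We begin with Theorem \ref{t:general}, on which the other upper bounds rest.

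\begin{proof}[Proof of Theorem \ref{t:general}]
For all $a,y\ge0$,
\begin{equation}\label{V}
C_1\psi(y)\le\rho(a+y)-\rho(a)+V(a).
\end{equation}
On $[\tau(1),\tau(M)]$ this follows from the definition of $V$. It extends to smaller $y$ by concavity and to larger $y$ by monotonicity.

Let $S$ and $A_0$ be the gene and block supports of $b$. Put $a_j=|b|_j$, $x_j=|h_{A_0}|_j$, $y_j=|h_{A_0^c}|_j$, and
\[
\Pi=\sum_j\{\rho(a_j+y_j)-\rho(a_j)\},\qquad\Psi=\sum_j\psi(y_j),\qquad R_0=s\phi(r)+t+\sum_jV(a_j).
\]
By \eqref{V}, $C_1\Psi\le\Pi+R_0$. The function $\phi$ remains increasing and concave on $[0,M]$ with $\phi(0)=L$, so Jensen's inequality gives $H(A_0)\le s\phi(r)$. Combine $Q(\hat\beta)\le Q(\beta_0)$ with Lemma \ref{l:noise} for $v^0=h_{A_0}$ and $v=h_{A_0^c}$. This yields
\begin{equation}\label{basic}
\tfrac14\|h\|_n^2+\tfrac12\Pi\le CR_0+\sum_{j\in S}\{\rho(a_j+y_j)-\rho(|\hat b|_j)\}.
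\end{equation}
Since $|\hat b|_j\ge a_j+y_j-x_j$, the last sum is at most $\sum_{j\in S}\rho(x_j)\le s\rho(\sum_jx_j/s)$.

The next step is a noisy version of the comparison between $\ell_1$ and concave sparsity measures in Gribonval and Nielsen (2007). Let $I$ consist of $S$ and the $8s$ genes outside $S$ with the largest $y_j$, or all genes if there are fewer. Put $y_+=\sum_{j\notin I}y_j$. If $A_0$ has $q_m$ blocks in subtype $m$, then $q_m\le s$ and $\sum_mq_m\le sr$. Lemma \ref{l:event}(c) gives
\[
\sum_jx_j\le K\sum_m\sqrt{q_m}\,\|h^m\|\le C\sqrt{sr}\,\|h\|_n+C\sqrt{s/g}\,y_+\le C\sqrt{sr}\,\|h\|_n+y_+/8 .
\]
If $y_+>0$, let $y_*=\max_{j\notin I}y_j$. The choice of $I$ gives $8s\rho(y_*)\le\Pi$, and concavity gives $y_+\rho(y_*)/y_*\le\Pi$. Hence
\[
s\rho\{y_+/(8s)\}\le s\rho(y_*)\max\{1,y_+/(8sy_*)\}\le\Pi/8 .
\]
The second condition in \eqref{R} gives $s\rho(C\sqrt{r/s}\,\|h\|_n)\le R+C\sqrt R\,\|h\|_n$. By subadditivity, the right side of \eqref{basic} is thus at most $CR+C\sqrt R\,\|h\|_n+\Pi/8$. It follows that
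\begin{equation}\label{all}
\|h\|_n^2+\Pi+\Psi\le CR .
\end{equation}

Now let $n\ge CR$ and take $I=S\cup\{j:y_j>\tau(1)\}$. Then $|I|\le s+\Psi/\phi(1)\le g$ and $\sum_{j\notin I}y_j\le\Psi/\tau(1)$. Taking the Euclidean norm over $m$ in Lemma \ref{l:event}(c) gives
\begin{equation}\label{est}
\|h\|\le C\|h\|_n+C\Psi/\sqrt{g\phi(1)}\le C\|h\|_n+C\sqrt\Psi .
\end{equation}
The theorem follows from \eqref{all} and \eqref{est}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bridge}(i)]
Write $\nu=nB^2$ and $\Lambda_*=L+dM^{1-\alpha}$, so that $\cE=r^\alpha\Lambda_*+W$. Since $x^{1-\alpha}\log(eM/x)\le CM^{1-\alpha}$ on $[1,M]$, we have $\phi(x)\le Cx^\alpha\Lambda_*$. Together with $\alpha(1-\gamma/2)=\gamma/2$, this gives
\begin{equation}\label{psi}
\psi(y)\le C\Lambda_*^{1-\gamma/2}y^\gamma
\end{equation}
at $y=\tau(x)$, and hence for all $y\ge0$. For finite $B$, direct calculation gives
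\begin{equation}\label{slope}
\rho'(r\sqrt\nu)^2=\gamma^2(r^\alpha\Lambda/\kappa)^{2-\gamma}.
\end{equation}

We bound $V(a)$ for $a\le Kr\sqrt\nu$. If $\tau(x)\ge a$, then \eqref{psi} and $\Lambda\ge C\Lambda_*$ give
\[
\rho(a+\tau(x))-\rho(a)\ge(2^\gamma-1)\rho(\tau(x))\ge C_1\phi(x).
\]
In particular, $V(0)=0$. We claim that $V(a)\le C(L+W)$. If $W=dM$, this follows from $V(a)\le C_1\phi(M)$.

Otherwise $W=\kappa\ell^{(1+\alpha)/2}\ge\kappa$. Then $r^\alpha\Lambda\ge CW$ and \eqref{slope} give $\rho'(2a)^2\ge8C_1^2\ell$. A positive term in the definition of $V(a)$ requires $\tau(x)<a$ and $C_1\phi(x)>\rho'(2a)\tau(x)$, and hence $\phi(x)>8\ell x$. For such an $x$, either $\phi(x)\le2L$ or $\phi(x)<2x\theta(x)$. In the latter case $\theta(x)>4\ell$, so $k=\log(eM/x)$ exceeds both $d$ and $4\log(M/\kappa)$. Therefore
\[
\phi(x)\le4xk=4eMke^{-k}\le4eMe^{-k/2}\le4e\kappa .
\]
This proves the claim.

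The second condition in \eqref{R} is equivalent to $R\ge sr^\alpha\Lambda$. Thus $R=C(sr^\alpha\Lambda+t)$ satisfies \eqref{R}, and Theorem \ref{t:general} gives the error bound.

For the model size, we use a second-order argument as in Chen et al.\ (2010). Rescale a nonzero $\hat b_j$ by a factor near one. At a minimum the second derivative is nonnegative, so $\|\hat b_j\|_n^2\ge\gamma(1-\gamma)\rho(|\hat b|_j)$. By Lemma \ref{l:event}(b) and $|\hat b|_j\ge\|\hat b_j\|$, for every $\Lambda>0$,
\begin{equation}\label{gap}
\hat b_j\ne0\quad\Longrightarrow\quad\|\hat b_j\|^2\ge c\Lambda .
\end{equation}
Each selected gene outside $S$ thus contributes at least $c\Lambda$ to $\Pi$. By \eqref{all}, there are at most $CR/\Lambda$ such genes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bridge}(ii)]
If $B=\infty$, replace it by a finite value so large that $W=dM$ and $r\nu\ge\cE$. Since $\cE\ge r$, we have $\nu\ge1$ and $\kappa\ge1$. The integer $x=\min(M,\lceil\kappa\rceil)$ then satisfies
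\begin{equation}\label{x}
\theta(x)\ge\ell,\qquad x\theta(x)\ge W .
\end{equation}
Small constants $c_1,c_2,c_3,c_0$ will be chosen in this order. Let $f=c_3\cE\le r\nu$, and take disjoint sets $S_1,S_2\subset\{1,\ldots,s\}$, each of size $\lfloor s/2\rfloor\ge s/3$. Give each gene of $b$ in $S_1$ exactly $r$ nonzero blocks of norm $\sqrt{f/r}$, and each gene in $S_2$ exactly $r$ nonzero blocks of norm $\sqrt\nu$. All other blocks are zero. Then $\beta_0\in\Theta(s,r,B)$.

\emph{Step 1: an event that does not depend on $\Lambda$.}
Take $t$ to be a large constant depending on $\eta$. Condition \eqref{size} holds for this $t$ after enlarging $C$, so Lemma \ref{l:event} is available. By the Gaussian matrix norm bound and a union bound, with probability at least $1-\eta/4$,
\begin{equation}\label{upper}
\|v^m\|_n^2\le C\Big[1+\frac{k\{d+\log(eJ/k)\}}n\Big]\|v^m\|^2
\end{equation}
for all $m$, all $1\le k\le J$, and all $v^m$ with at most $k$ nonzero blocks. We may also require $\|v\|_n\le C\|v\|$ for all $v$ supported on the first $J_0=\min(J,\lceil n/d\rceil)$ genes, which involve at most $2n$ covariates per subtype.

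Given the errors, the $z_{jm}$ are independent $N(0,\hat\sigma_m^2I_d)$ vectors, where $\hat\sigma_m^2$ is the empirical variance of the errors in sample $m$. With probability at least $1-CMe^{-cn}$, all $\hat\sigma_m^2\ge1/2$. Call a set of $p$ blocks \emph{good} if one of them has $\|z_{jm}\|^2\ge c_*\{d+\log(ep)\}$. The conditional probability that a given set is not good is at most
\[
\Pr(\chi_d^2\le4c_*d)\ \ \text{if }d\ge\log(ep),\qquad\Pr\{\chi_1^2\le4c_*\log(ep)\}^p\ \ \text{otherwise}.
\]
Both tend to zero with $c_*$, uniformly in $d$ and $p$. Fix four deterministic families of sets:
\begin{itemize}
\item[(F1)] in each subtype, $s$ disjoint sets of $\lfloor J/s\rfloor$ blocks;
\item[(F2)] the $sM$ single blocks of genes $1,\ldots,s$;
\item[(F3)] in each gene of $S_2$, $x$ disjoint sets of $\lfloor M/x\rfloor$ blocks;
\item[(F4)] the single blocks $(j,1)$ with $j\le J_0$.
\end{itemize}
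For small $c_*$, Markov's inequality shows that at least three quarters of each family are good, except with probability $\eta/4$. All these events hold together with probability at least $1-\eta$. The rest of the proof is deterministic.

Let $A$ contain one qualifying block from each of some good sets in one family, and suppose that $\|z_{jm}\|\ge y$ on $A$. Vectors supported on $A$ satisfy $\|v\|_n^2\le C_2\|v\|^2$ for some $C_2\ge1$. For (F1)--(F3), this is \eqref{upper} with $k=s$. Put $v_{jm}=yz_{jm}/(2C_2\|z_{jm}\|)$ on $A$ and zero elsewhere. Then \eqref{opt} shows that
\begin{equation}\label{test}
\Delta(v)\le\frac{y^2|A|}{8C_2}\quad\Longrightarrow\quad\|h\|_n^2\ge\frac{y^2|A|}{4C_2}.
\end{equation}

\emph{Step 2: $\|h\|^2+\|h\|_n^2\ge c_0s\cE$ for every $\Lambda$.}
Suppose otherwise. Call gene $j$ \emph{accurate} if $\|h_j\|^2\le f/4$. When $c_0\le c_3/24$, at least half of the genes in each of $S_1$ and $S_2$ are accurate. For these genes, $|\hat b|_j\ge|b|_j-\sqrt r\,\|h_j\|\ge|b|_j/2$. We obtain a contradiction in each of three cases.

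\emph{Case 1: $\Lambda\le c_1\Lambda_*$.} If $L\ge dM^{1-\alpha}$, use (F1) with $y^2=cL$ and $|A|\ge sM/2$. Then
\[
\Delta(v)\le|A|\rho(y)\le Cc_1^{1-\gamma/2}y^2|A| .
\]
For small $c_1$, \eqref{test} gives $\|h\|_n^2\ge csML$, while $\cE\le3ML$. If $L<dM^{1-\alpha}$, use (F2) with $y^2=cd$ and $|A|\ge sM/2$. Since $(1-\alpha)(1-\gamma/2)=1-\gamma$,
\[
\Delta(v)\le s\rho(My)\le Cc_1^{1-\gamma/2}y^2|A| .
\]
Now \eqref{test} gives $\|h\|_n^2\ge csMd$, while $\cE\le3Md$. Both conclusions are impossible for small $c_0$.

\emph{Case 2: $\Lambda>c_1\Lambda_*$ and $r^\alpha\Lambda<c_2\cE$.} Take $c_2\le c_1/2$. Then $r^\alpha\Lambda_*<\cE/2$, so $W>\cE/2$ and $r^\alpha\Lambda\le2c_2\kappa\ell^{(1+\alpha)/2}$. By \eqref{slope} and \eqref{x},
\[
\rho'(r\sqrt\nu/2)^2\le Cc_2^{2-\gamma}\theta(x).
\]
Use the good sets of (F3) that lie in accurate genes. This allows $y^2=c\theta(x)$ and $|A|\ge x|S_2|/4$. By concavity, $\Delta(v)\le\rho'(r\sqrt\nu/2)\,y|A|$. For small $c_2$, \eqref{test} and \eqref{x} give $\|h\|_n^2\ge csx\theta(x)\ge cs\cE/2$. This is again impossible for small $c_0$.

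\emph{Case 3: $\Lambda>c_1\Lambda_*$ and $r^\alpha\Lambda\ge c_2\cE$.} Here constants may depend on $c_1$ and $c_2$, but not on $c_3$ or $c_0$. Let $v$ be the restriction of $\hat b$ to the accurate genes of $S_1$. Then $\|v\|_n^2\le C\|v\|^2\le Csf$, and
\[
P(v)\ge\frac s6\,\rho(\sqrt{rf}/2)\ge cs(r^\alpha\Lambda)^{1-\gamma/2}f^{\gamma/2}\ge c\,c_3^{\gamma/2}s\cE .
\]
Applying \eqref{opt} to $-v$ gives $P(v)\le\langle z,v\rangle+\|v\|_n^2+\frac12\|h\|_n^2$. Apply Lemma \ref{l:noise} to $c_3^{-1/2}v$, with $v^0=0$, and use \eqref{psi} and $\Lambda>c_1\Lambda_*$. This gives
\[
\langle z,v\rangle\le\tfrac14c_3^{-1/2}\|v\|_n^2+C_0c_3^{1/2}(s+t)+Cc_3^{(1-\gamma)/2}P(v).
\]
For small $c_3$ the last term is at most $P(v)/2$. As $c_0\le c_3$, we obtain $P(v)\le Cc_3^{1/2}s\cE$. Because $\gamma<1$, this contradicts the lower bound on $P(v)$ when $c_3$ is small.

\emph{Step 3: removal of the prediction error.}
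We may assume $\|h\|^2\le s\cE$. By Step 2, the result follows whenever $\|h\|_n\le C\|h\|$. This holds if $J=J_0$. It also holds if $\Lambda\ge c_4$, for any fixed $c_4>0$. Indeed, by \eqref{gap}, $h$ then has at most $Cs\cE$ nonzero genes, and we use \eqref{upper} with $n\ge s\cE(d+\log J)$.

It remains to treat $J>J_0$ and $\Lambda<c_4$. Use (F4) with $y^2=cd$ and $|A|\ge n/(2d)$. As $\Delta(v)\le|A|\rho(y)$, \eqref{test} gives $\|h\|_n^2\ge cn$ for small $c_4$.

Next, $\hat b$ has at most $n$ nonzero blocks in each subtype. Otherwise the fitted vectors of these blocks would satisfy a nontrivial linear relation in $\mathbb R^n$, with coefficients $k_j$. Replacing $\hat b_{jm}$ by $(1+uk_j)\hat b_{jm}$ would leave the loss unchanged, while the penalty would be strictly concave in $u$ near zero. This contradicts minimality. Hence $h$ has at most $n+s\le2n$ nonzero blocks per subtype, and \eqref{upper} gives $\|h\|_n^2\le C(d+\log J)\|h\|^2$. Therefore $\|h\|^2\ge cn/(d+\log J)\ge cs\cE$.
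\end{proof}

\begin{proof}[Proof of Theorem \ref{t:minimax}]
(i) For $x\ge r$, we have $\phi(x)/x\le\phi(r)/r$. The linear term of \eqref{repair} alone then gives $\rho(a+\tau(x))-\rho(a)\ge C_1\phi(x)$. Hence $V(a)\le C_1\phi(r)$ for all $a$. For $x\le r$, $\tau(x)\ge1$ gives $\rho(\tau(x))\ge C_1\phi(r)\ge C_1\phi(x)$, so $V(0)=0$. Finally,
\[
s\rho(\sqrt{rR/s})\le C_1s\phi(r)+C_1\sqrt{s\phi(r)R}.
\]
Thus $R=C\{s\phi(r)+t\}$ satisfies \eqref{R}, and Theorem \ref{t:general} applies.

(ii) By a volume comparison, there are $4^d$ vectors in $\mathbb R^d$ with norms in $[1,5]$ and pairwise distances at least one. Take $N$ disjoint sets of $k$ blocks each. Independently in each set, choose one block and one of these vectors uniformly at random. Set that block of $b$ equal to $\sigma$ times the vector and the others to zero. Each set has $p=k4^d\ge4$ possible values, with pairwise distances in $[\sigma,10\sigma]$. Let $\sigma^2=(\log p)/200$.

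Given the values in the other sets, the Kullback-Leibler divergences among the $p$ possibilities are at most $50\sigma^2=(\log p)/4$. By Fano's inequality (Tsybakov 2009), the value nearest to the estimate is wrong with probability at least $1-\{(\log p)/4+\log2\}/\log p\ge1/4$. Hence at least $N/8$ sets are wrong with probability at least $1/7$. Each contributes at least $\sigma^2/4$ to $\|\hat b-b\|^2$, for a total of at least $cN\log p$.

First use $N=s$ sets of $\lfloor J/s\rfloor$ blocks in subtype 1, which gives $csL$. Next use $r$ sets of $\lfloor M/r\rfloor$ blocks in each of $s$ genes, which gives $csr\theta(r)$. In the two constructions, $25\sigma^2$ is at most $\phi(r)$ and $\phi(r)/r$, respectively. As $rnB^2\ge\phi(r)$, both lie in $\Theta(s,r,B)$. The larger of the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:select}]
We keep the notation in the proof of Theorem \ref{t:general}. Since $\tau(x)^2\ge\phi(x)$ and $\phi(x)\le R_1$, concavity gives
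\[
\rho(\tau(x))\ge\sqrt{\phi(x)/R_1}\,\rho(\sqrt{R_1})\ge C_1\phi(x).
\]
Thus $V(0)=0$. As $V\le C_1\phi(M)$, we have $R_0\le CR_1$.

By Theorem \ref{t:general}, $x_j\le K\sqrt{sr}\,\|h\|\le a_*/2$. For $j\in S$, it follows that $|\hat b|_j\ge a_j+y_j-x_j\ge a_*/2$, so all genes in $S$ are selected. The last sum in \eqref{basic} is now at most $w\sum_jx_j\le K\sqrt{R_1}\,\|h\|$. Combining \eqref{basic}, \eqref{est} and $C_1\Psi\le\Pi+R_0$ gives
\[
\|h\|^2+\|h\|_n^2\le CR_1+C\sqrt{R_1}\,\|h\|,\qquad\text{and hence}\qquad\|h\|^2+\|h\|_n^2\le CR_1 .
\]

For $j\notin S$, apply the first inequality in \eqref{opt} to $v=-h_j$. By Lemma \ref{l:event}(a) and (b), $\rho(\|h_j\|)\le C\sqrt{R_1}\,\|h_j\|$. Concavity and $\|h_j\|\le C\sqrt{R_1}$ give $\rho(\|h_j\|)\ge c\,\rho(\sqrt{R_1})\|h_j\|/\sqrt{R_1}$. When $\rho(\sqrt{R_1})/R_1$ is sufficiently large, these two bounds force $h_j=0$.

Finally, let $b^o=\sqrt n\hat\beta^o$. Both $\hat b$ and $b^o$ are supported on $S$, and $b^o$ minimizes the loss there. Lemma \ref{l:event}(c) with $I=S$, minimality of $\hat b$, and $|\hat b|_j\ge a_*/2$ give
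\[
c\|\hat b-b^o\|^2\le\tfrac12\|\hat b-b^o\|_n^2\le P(b^o)-P(\hat b)\le w\sum_{j\in S}|b^o-\hat b|_j\le Kw\sqrt{sM}\,\|\hat b-b^o\| .
\]
This proves the last claim.
\end{proof}

\end{document}
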